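# Limit Laws for the Error in Estimating a Fractional Derivative of a Distribution Function: All Orders 0 < α < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Sirota gave a Central Limit Theorem in $L_q$, $1\le q<1/\alpha$, for the unbiased estimate of the derivative of order $\alpha<1/2$ of a distribution function. We find the limit law of the $L_q$ error of this estimate for all $0<\alpha<1$ and $1\le q<1/\alpha$, and for every bounded density with bounded support.

At $\alpha=1/2$ the limit is a weighted sum of centered $\chi^2$ variables. For $\alpha>1/2$ it is normal, although the pointwise limit has infinite variance.

We also compute the centering, show that no estimate has a better minimax rate, and give the exact condition on the distribution for $\alpha<1/2$.

*Key words and phrases:* Riemann–Liouville derivative, Lebesgue–Riesz space, Central Limit Theorem, stable law, degenerate U-statistic, Wicksell's problem, minimax risk.

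*Mathematics Subject Classification:* primary 62G20; secondary 60F05, 60B12.

## 1. Notation. Statement of the problem.

A fractional derivative of a distribution function has to be estimated whenever an Abel equation is inverted from a sample. The best known instance is Wicksell's problem, where the order is exactly $1/2$; see [7], [8], [9].

**Our aim is to find the limit law of the $L_q$ error of the unbiased estimate without the restriction $\alpha<1/2$.**

Let $\zeta_n$ be the error multiplied by $\sqrt n$. The main theorem of Ostrovsky and Sirota [12, Theorem 3.1] asserts that for $\alpha<1/2$ and $1\le q<1/\alpha$ it converges in $L_q(dF)$ to a Gaussian process $\zeta$. For a density of bounded variation on $[0,1]$, say, we obtain the following complete picture, with explicit constants:

$$
\begin{aligned}
\|\zeta_n\|_q&\Rightarrow\|\zeta\|_q, &&0<\alpha<1/2,\\
M^{-2}\|\zeta_n\|_q^2-\ln n-\ln\ln n&\Rightarrow b+\sum_j\lambda_j(N_j^2-1), &&\alpha=1/2,\\
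\|\zeta_n\|_q-Mn^{\alpha-1/2}&\Rightarrow N(0,v^2), &&1/2<\alpha<1.
\end{aligned}\tag{1.1}
$$

Here the $N_j$ are independent standard normal variables. To our knowledge the last two lines are new.

The sequel [13], on spectral functions, keeps $\alpha<1/2$. The uniform CLT of Söhl and Trabs [16] for deconvolving a distribution function likewise needs ill-posedness below $1/2$. At $\alpha=1/2$, pointwise normality at the rate $\sqrt{n/\ln n}$ is known [9]. Independent stable limits at distinct points appear for Poisson shot noise in [1]. Such pointwise results do not determine the fluctuations of the norm.

The idea that a nonlinear functional of a long-memory process reduces to the first non-vanishing term of an orthogonal expansion goes back to Taqqu [17]; see [10] for linear processes and [6] for shot noise. Fluctuations of related losses are studied in [5] for kernel density estimates and in [4] for quadratic matching.

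We now give the definitions. Let $\xi,\xi_1,\dots,\xi_n$ be independent with a continuous distribution function $F$, $F(0)=0$. Put

$$
k_x(t)=(x-t)^{-\alpha}I(t<x),\qquad \theta(x)=\mathbf E k_x(\xi),\qquad \bar k_x=k_x-\theta(x).
$$

By Fubini's theorem, $\theta=\Gamma(1-\alpha)D^\alpha F$ almost everywhere, where $D^\alpha$ is the Riemann–Liouville derivative. We always use this version. The estimate and its normed error are

$$
\theta_n(x)=\frac1n\sum_{j=1}^nk_x(\xi_j),\qquad \zeta_n=\sqrt n\,(\theta_n-\theta).\tag{1.2}
$$

The paper [12] works with $1-F$, and its error differs from ours by the factor $-1/\Gamma(1-\alpha)$.

We write $\|\cdot\|_p$ for the norm of $L_p(dF)$ and $|\cdot|_2$ for that of $L_2(\mathbf P)$. The risk is $W_n=(\mathbf E\|\zeta_n\|_q^q)^{1/q}$.

Let $K_b$ be the class of all $F$ with a bounded density $f$ vanishing outside $[0,1]$. Other bounded supports follow by scaling. For $F\in K_b$ the variables $x,y,t$ range over $[0,1]$, and

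$$
\sup_x\theta(x)<\infty,\qquad \sup_t\int|\bar k_x(t)|^p\,dF(x)<\infty\quad(0<p<1/\alpha).\tag{1.3}
$$

For $q\ge1/\alpha$ we have $\|\zeta_n\|_q=\infty$ a.s., because $\xi_1$ is a.s. a Lebesgue point where $f>0$. So **the range $1\le q<1/\alpha$, assumed throughout, is the largest possible.** Positive constants $C,c$ may change from line to line.

## 2. Point estimate.

*In this section $F\in K_b$ and $1/2\le\alpha<1$.* Put $\ell=\ln(n\ln n)$ and

$$
a=\sqrt{n\ell}\ \ (\alpha=1/2),\qquad a=n^\alpha\ \ (\alpha>1/2),\qquad Y_n(x)=a^{-1}\sum_{j=1}^n\bar k_x(\xi_j).
$$

Let $Y_n'$ be the same expression without the last summand.

Let $\psi(u)=e^{iu}-1-iu$, so that $|\psi(u)|\le\min(2|u|,u^2/2)$. Define $S$ by $\mathbf Ee^{isS}=e^{\Psi(s)}$, where $\Psi(s)=-s^2/2$ for $\alpha=1/2$, and for $\alpha>1/2$

$$
\Psi(s)=\int_0^\infty\psi(su^{-\alpha})\,du=\kappa(-is)^{1/\alpha},\qquad\kappa=|\Gamma(1-1/\alpha)|.\tag{2.1}
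$$

In the second case $S$ is a centered, spectrally positive stable variable of index $1/\alpha$. It has a density, $\mathbf P(S<0)=\alpha$, and for $0<p<1/\alpha$

$$
\mathbf ES_\pm^p=\pi^{-1}\kappa^{\alpha p}\,\Gamma(p)\Gamma(1-\alpha p)\sin(\pi\alpha_\pm p),\qquad \alpha_+=1-\alpha,\quad\alpha_-=\alpha;\tag{2.2}
$$

see [18, Section 2.6]. Hence for $\alpha>1/2$ the number $\eta_q=\mathbf E|S|^{q-1}\operatorname{sign}S$ is strictly negative, and $\eta_1=1-2\alpha$. In both cases set

$$
m_q=\mathbf E|S|^q,\qquad M^q=m_q\int f^{\alpha q}\,dF.\tag{2.3}
$$

**Theorem 2.1.**

**A.** For $1\le p<1/\alpha$ we have $\mathbf E|Y_n'(x)|^p\le\mathbf E|Y_n(x)|^p\le C(\alpha,p,\sup f)$.

**B.** For almost every $x$, $Y_n(x)\Rightarrow f^\alpha(x)S$. If $\alpha>1/2$, then for almost every $(x,y)$ the variables $Y_n(x),Y_n(y)$ converge jointly to independent limits. The same holds for $Y_n'$.

**C.** $\mathbf E\|Y_n\|_q^q\to M^q$, that is, $W_n\sim Ma/\sqrt n$.

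**Proof.** Split $k_x(t)$ according to whether $x-t>1/n$, and center both parts. The first resulting sum has variance at most $Cna^{-2}\int_{1/n}^1h^{-2\alpha}dh\le C$.

For independent centered variables and $1\le p\le2$ one has $\mathbf E|\sum X_j|^p\le2\sum\mathbf E|X_j|^p$ [2]. So the second sum has $p$-th moment at most $Cna^{-p}\int_0^{1/n}h^{-\alpha p}dh\le C$. Together with Jensen's inequality this gives A.

Here and below put

$$
\tau=s/a,\qquad z_x=\mathbf Ee^{i\tau\bar k_x(\xi)},
$$

so that $\mathbf Ee^{isY_n(x)}=z_x^n$. The identity

$$
\psi(u+u')=\psi(u)+\psi(u')+(e^{iu}-1)(e^{iu'}-1)\tag{2.4}
$$

with $u=\tau k_x(\xi)$ and $u'=-\tau\theta(x)$ gives

$$
z_x-1=\int_0^1\psi(\tau h^{-\alpha})f(x-h)\,dh+r_x,\qquad |r_x|\le C\tau^2,\qquad\lim_{\tau\to0}\frac{r_x}{\tau^2}=\frac{\theta^2(x)}2.\tag{2.5}
$$

Let $\alpha=1/2$. Use $|\psi(u)|\le2|u|$ for $h<\tau^2$ and $|\psi(u)+u^2/2|\le|u|^3/6$ for $h>\tau^2$, then integrate by parts. Uniformly in $x$ and $0<\tau\le1$,

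$$
z_x-1=-\frac{\tau^2}2\int_{\tau^2}^1\frac{F(x)-F(x-h)}{h^2}\,dh+O(\tau^2),\tag{2.6}
$$

with a constant depending only on $\sup f$. Thus $n(z_x-1)\to-s^2f(x)/2$ wherever $F'(x)=f(x)$.

Let $\alpha>1/2$. Then

$$
n(z_x-1)=\int_0^\infty\psi(su^{-\alpha})f(x-u/n)\,du+O(s^2n^{1-2\alpha}).\tag{2.7}
$$

At each Lebesgue point this tends to $f(x)\Psi(s)=\Psi(f^\alpha(x)s)$. For two points $x\ne y$ with frequencies $s,s'$, the cross term in (2.4) contributes at most $|ss'|n^{1-2\alpha}\mathbf E|\bar k_x(\xi)\bar k_y(\xi)|\to0$. Since $Y_n(x)-Y_n'(x)\to0$ in probability, B is proved.

Part C follows from A and B by uniform integrability and bounded convergence. ∎

## 3. Main result: limit laws in the Lebesgue–Riesz norm.

For a bounded measurable real function $g$ define

$$
T_n(g)=\int g|Y_n|^q\,dF,\qquad Q_n(g)=\frac1n\sum_{j\ne j'}\int_0^1g(x)\bar k_x(\xi_j)\bar k_x(\xi_{j'})\,dx.
$$

For $\alpha=1/2$ put $w=f^{q/2}/\int f^{1+q/2}dx$, and let $\lambda_j$ be the eigenvalues of the operator on $L_2(dF)$ with kernel

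$$
H(t,u)=\int_0^1\bar k_x(t)\bar k_x(u)w(x)\,dx.
$$

This operator is Hilbert–Schmidt by (3.7) below.

**Theorem 3.1.** Let $0<\alpha<1$ and $1\le q<1/\alpha$.

**A.** Let $\alpha<1/2$, and let $F$ be continuous with $\theta<\infty$ $F$-a.e. The processes $\zeta_n$ belong to $L_q(dF)$ and converge weakly there if and only if

$$
\int\big(\mathbf Ek_x^2(\xi)\big)^{q/2}dF(x)<\infty\quad\text{and, when } q>2,\quad\lim_{u\to\infty}u^2\,\mathbf P(\|k_\cdot(\xi)\|_q>u)=0.\tag{3.1}
$$

The limit is centered Gaussian with covariance $\mathbf E\bar k_x(\xi)\bar k_y(\xi)$. Every $F\in K_b$ satisfies (3.1).

**B.** Let $\alpha=1/2$ and $F\in K_b$. Then

$$
M^{-2}\big(\|\zeta_n\|_q^2-W_n^2\big)\Rightarrow\sum_j\lambda_j(N_j^2-1),\tag{3.2}
$$

and the limit is neither constant nor Gaussian. Moreover, for every bounded $g$,

$$
\Big|\,\ell\big(T_n(g)-\mathbf ET_n(g)\big)-\tfrac q2m_qQ_n(gf^{q/2})\Big|_2\to0.\tag{3.3}
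$$

**C.** Let $\alpha>1/2$ and $F\in K_b$. Put $\varphi(t)=\int k_x(t)f^{\alpha(q-1)}(x)\,dF(x)$. Then

$$
\|\zeta_n\|_q-W_n\Rightarrow N(0,v^2),\qquad v^2=M^{2-2q}\eta_q^2\operatorname{Var}\varphi(\xi)>0.\tag{3.4}
$$

Moreover, for every bounded $g$,

$$
\Big|\,n^{\alpha-1/2}\big(T_n(g)-\mathbf ET_n(g)\big)-q\eta_q\int gf^{\alpha(q-1)}\zeta_n\,dF\Big|_2\to0.\tag{3.5}
$$

**Proof of A.** This part is an application of a classical criterion ([14]; [11, Chapter 10]). A centered random element $X$ of $L_q$ satisfies the CLT if and only if $\sigma(x)=(\mathbf EX^2(x))^{1/2}$ belongs to $L_q$ and, when $q>2$, $u^2\mathbf P(\|X\|_q>u)\to0$.

Take $X(x)=\bar k_x(\xi)$. Choose $x_1<x_2$ with $F(x_1)=1/4$ and $F(x_2)=1/2$. For every $x$ we have $\mathbf P(k_x(\xi)\le(x_2-x_1)^{-\alpha})\ge1/4$, whence $\theta\le C+2\sigma$. So $\sigma\in L_q$ is equivalent to the first condition in (3.1), and it implies $\theta\in L_q$. The two tail conditions are then equivalent too.

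Condition (3.1) also ensures $X\in L_q$ a.s.; for $q\le2$ use $\mathbf E\|X\|_q^q\le\|\sigma\|_q^q$. For $F\in K_b$, both $\mathbf Ek_x^2(\xi)$ and $\|k_\cdot(\xi)\|_q$ are bounded. ∎

For B and C we use the Efron–Stein inequality [3, Theorem 3.1]. If $R$ is a symmetric function of the sample and $R'$ is a function of $\xi_1,\dots,\xi_{n-1}$, both square integrable, then

$$
\operatorname{Var}R\le n\,\mathbf E(R-R')^2.\tag{3.6}
$$

We may assume $|g|\le1$. Note that now $q<2$, so $2(q-1)<q$.

**Proof of B.**

**0. Preliminary bounds.** Put $\Lambda(x,y)=1+\ln(1/|x-y|)$ and $k_x^*=k_x+\theta(x)$. Since $\int_0^1h^{-1/2}(h+\delta)^{-1/2}dh\le2+\ln(1/\delta)$ for $0<\delta\le1$,

$$
\mathbf Ek_x^*(\xi)k_y^*(\xi)\le C\Lambda(x,y),\qquad\int_0^1k_x^*(t)k_x^*(u)\,dx\le C\Lambda(t,u).\tag{3.7}
$$

All powers of $\Lambda$ are integrable. By Hölder's inequality, for $h\ge0$,

$$
\iint\Lambda^2(x,y)h(x)h(y)\,dF(x)\,dF(y)\le C\|h\|_{6/5}^2.\tag{3.8}
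$$

A symmetric kernel $G$ is called degenerate if $\mathbf EG(t,\xi)=0$ for almost all $t$. For such a kernel,

$$
\Big|n^{-1}\sum_{j\ne j'}G(\xi_j,\xi_{j'})\Big|_2\le\sqrt2\,|G(\xi_1,\xi_2)|_2.
$$

In particular $|Q_n(g)|_2\le C\sup|g|$.

As in [2], with a suitable $c_q>0$,

$$
|y|^q=\int_0^\infty(1-\cos sy)\,\Pi(ds),\qquad\Pi(ds)=c_qs^{-1-q}ds.\tag{3.9}
$$

Take expectations at $y=\sqrt u\,N_1$ and differentiate in $u>0$. This gives

$$
\int_0^\infty\frac{s^2}2e^{-s^2u/2}\,\Pi(ds)=\frac q2m_qu^{q/2-1}.\tag{3.10}
$$

**1. Removal of the points where $F$ is thin.** Let

$$
f_*(x)=\inf_{0<h\le1}\frac{F(x)-F(x-h)}h.
$$

If $f_*(x)<\varepsilon$, then $x$ lies in an open interval $I\subset(-2,2)$ of $F$-measure less than $\varepsilon|I|$. A compact set of such points has a finite cover by such intervals in which no point is covered more than twice. Therefore

$$
\mathbf P(f_*(\xi)<\varepsilon)\le8\varepsilon.\tag{3.11}
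$$

For each fixed $c>0$ it follows that $\int e^{-cs^2f_*}dF\le C\min(1,s^{-2})$, and so

$$
s^2\|e^{-cs^2f_*}\|_{6/5}\le C\Theta(s),\qquad\Theta(s):=\min(s^2,s^{1/3}),\qquad\int\Theta\,d\Pi<\infty.\tag{3.12}
$$

Let $\mathcal E_n=\{f_*<\ell^{-2/3}\}$, and let $g_n$ equal $g$ off $\mathcal E_n$ and $0$ on it. Then $g_n\to g$ $F$-a.e.

Apply (3.6) to $T_n(g-g_n)$, with $R'$ obtained by replacing $Y_n$ by $Y_n'$. Use the inequality $\big||y+u|^q-|y|^q\big|\le C(|y|^{q-1}|u|+|u|^q)$, the independence of $Y_n'$ and $\xi_n$, Theorem 2.1.A and (3.7). We obtain

$$
\operatorname{Var}T_n(g-g_n)\le\frac C\ell\iint_{\mathcal E_n\times\mathcal E_n}\Lambda\,dF\,dF+Cn^{1-q}I(q>1).
$$

By (3.8) and (3.11) the double integral is at most $C\ell^{-10/9}$. The variance is thus $o(\ell^{-2})$, and in (3.3) we may replace $T_n(g)$ by $T_n(g_n)$.

**2. Orthogonal expansion.** From now on $0<s\le\ell^2$ and $x,y\notin\mathcal E_n$. We take $n$ large, independently of $s,x,y$. Then $\tau$ is small and $\ln\tau^{-2}\ge\ell/2$. Since $\ell f_*(x)\ge\ell^{1/3}$, formula (2.6) gives

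$$
|z_x|\le1-\varepsilon_x,\quad\text{where }\varepsilon_x=\frac{s^2f_*(x)}{8n},\qquad|\operatorname{Im}z_x|\le C\tau^2.\tag{3.13}
$$

Put $e_x(t)=e^{i\tau\bar k_x(t)}-z_x$. This function is centered, and $|e_x|\le\tau k_x^*$. Expanding $e^{isY_n(x)}=\prod_j(z_x+e_x(\xi_j))$ in (3.9), we get the Hoeffding decomposition

$$
T_n(g_n)-\mathbf ET_n(g_n)=-\int_0^{\ell^2}\operatorname{Re}\sum_{l=1}^nV_l(s)\,\Pi(ds)+O(\ell^{-2q}),\tag{3.14}
$$

where the remainder has a deterministic bound and

$$
V_l(s)=\sum_{j_1<\dots<j_l}\int g_n(x)z_x^{n-l}e_x(\xi_{j_1})\cdots e_x(\xi_{j_l})\,dF(x).
$$

The $V_l$ are orthogonal in the complex space $L_2(\mathbf P)$.

**3. The linear term is negligible.** Write

$$
e_x=i\tau\bar k_x+\big(\psi(\tau\bar k_x)-\mathbf E\psi(\tau\bar k_x(\xi))\big),
$$

and let $p=1+q/2\in(q,2)$. By (1.3) and $|\psi(u)|\le2|u|^p$, the second summand contributes at most $C\sqrt n\,\tau^p\le Cs^pn^{-1/4}$ to $|\operatorname{Re}V_1|_2$.

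The first summand contributes to $\operatorname{Re}V_1$ the variable

$$
-\tau\sum_j\int g_n(x)\operatorname{Im}(z_x^{n-1})\,\bar k_x(\xi_j)\,dF(x).
$$

By (3.13),

$$
|\operatorname{Im}z_x^{n-1}|\le n|z_x|^{n-2}|\operatorname{Im}z_x|\le Cs^2\ell^{-1}e^{-cs^2f_*(x)}.
$$

Also $\sqrt n\,\tau=s\ell^{-1/2}$, and $se^{-cs^2f_*(x)/2}\le C\ell^{1/3}$ off $\mathcal E_n$. By (3.7), (3.8) and (3.12), the norm of this variable is at most $C\ell^{-7/6}\Theta(s)$. Hence

$$
\ell\int_0^{\ell^2}|\operatorname{Re}V_1(s)|_2\,\Pi(ds)\to0.\tag{3.15}
$$

**4. Bounds for the other terms.** Let $\rho_{xy}=\mathbf Ee_x(\xi)\overline{e_y(\xi)}$. Then $|\rho_{xy}|\le C\tau^2\Lambda(x,y)$ and

$$
|V_l|_2^2\le\binom nl\iint|z_xz_y|^{n-l}|\rho_{xy}|^l\,dF\,dF,
$$

the integral being over $x,y\notin\mathcal E_n$. Since $\binom nl\le n^r\binom{n-r}{l-r}$ for $l\ge r$, we have for $r=2,3$

$$
\Big|\sum_{l\ge r}V_l\Big|_2^2\le C\Big(\frac{s^2}\ell\Big)^r\iint\Lambda^r\big(|z_xz_y|+|\rho_{xy}|\big)^{n-r}dF\,dF.\tag{3.16}
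$$

We have $|z_xz_y|+|\rho_{xy}|\le1$, because $|\rho_{xy}|^2\le(1-|z_x|^2)(1-|z_y|^2)$. Taking $r=3$ gives

$$
\ell\,\Big|\sum_{l\ge3}V_l(s)\Big|_2\to0\quad\text{for each fixed }s.\tag{3.17}
$$

Now take $r=2$. If $\Lambda(x,y)\le\ell^{1/4}$, then

$$
|\rho_{xy}|\le Cs^2\ell^{-3/4}/n\le(\varepsilon_x+\varepsilon_y)/4,\qquad|z_xz_y|\le1-(\varepsilon_x+\varepsilon_y)/2.
$$

For these pairs the integrand in (3.16) is at most $\Lambda^2e^{-cs^2(f_*(x)+f_*(y))}$. The remaining pairs satisfy $|x-y|<\exp(1-\ell^{1/4})$ and contribute $O(\ell^{-10})$ to the integral. By (3.8) and (3.12),

$$
\ell\,\Big|\sum_{l\ge2}V_l(s)\Big|_2\le C\Theta(s)+Cs^2\ell^{-5}\le C\Theta(s).\tag{3.18}
$$

**5. The quadratic term.** Fix $s$. Since $\ell\tau^2=s^2/n$,

$$
\ell V_2=\frac{s^2}{2n}\sum_{j\ne j'}G_n(\xi_j,\xi_{j'}),\qquad G_n(t,u)=\int g_nz_x^{n-2}\,\frac{e_x(t)}\tau\,\frac{e_x(u)}\tau\,dF(x).
$$

Here $e_x/\tau\to i\bar k_x$, and $z_x^{n-2}\to e^{-s^2f(x)/2}$ a.e. By (3.7) and dominated convergence,

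$$
G_n(t,u)\to-\int_0^1gfe^{-s^2f/2}\,\bar k_x(t)\bar k_x(u)\,dx
$$

for $t\ne u$, and also in $L_2(dF\otimes dF)$. All these kernels are degenerate. Together with (3.17) this yields

$$
\Big|\,\ell\sum_{l\ge2}V_l(s)+\frac{s^2}2Q_n\big(gfe^{-s^2f/2}\big)\Big|_2\to0.
$$

The left side is at most $C\Theta(s)$, by (3.18) and the bound $s^2fe^{-s^2f/2}\le C\min(s^2,1)$. Insert this and (3.15) into (3.14). Minkowski's inequality and dominated convergence give

$$
\Big|\,\ell\big(T_n(g)-\mathbf ET_n(g)\big)-\int_0^\infty\frac{s^2}2Q_n\big(gfe^{-s^2f/2}\big)\,\Pi(ds)\Big|_2\to0.
$$

By (3.10) and Fubini's theorem this is (3.3).

**6. Conclusion.** For a degenerate square integrable kernel $H$ with eigenvalues $\lambda_j$, one has $n^{-1}\sum_{j\ne j'}H(\xi_j,\xi_{j'})\Rightarrow\sum\lambda_j(N_j^2-1)$ [15, Section 5.5.2]. Also

$$
\|\zeta_n\|_q^2=\ell\,T_n(1)^{2/q},\qquad W_n^2=\ell\,(\mathbf ET_n(1))^{2/q},\qquad\mathbf ET_n(1)\to M^q>0.
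$$

So (3.2) follows from (3.3) by the mean value theorem.

Finally, $\langle Hh,h\rangle=\int(\mathbf E\bar k_x(\xi)h(\xi))^2w(x)\,dx\ge0$. If $h(t)=I(t>x_2)$ with $x_2$ a median, the inner expectation equals $-\theta(x)/2$ for $x<x_2$, so $\langle Hh,h\rangle>0$. Thus the $\lambda_j$ are non-negative and not all zero. The third cumulant $8\sum\lambda_j^3$ of the limit is therefore positive. ∎

**Proof of C.** Let $\Phi(y)=|y|^q$. Where $f(x)>0$ put

$$
\chi(x)=\mathbf E\Phi'(f^\alpha(x)S)=q\eta_qf^{\alpha(q-1)}(x).
$$

Let $R=\int g\,(\Phi(Y_n)-\chi Y_n)\,dF$, and let $R'$ be the same functional of $Y_n'$. Since $\zeta_n=n^{\alpha-1/2}Y_n$, assertion (3.5) says that $\operatorname{Var}R=o(n^{1-2\alpha})$.

Given $\xi_n=t$, we have

$$
n^\alpha(R-R')=\int g(x)\bar k_x(t)U_n(x,t)\,dF(x),
$$

$$
U_n(x,t)=\int_0^1\Phi'\big(Y_n'(x)+un^{-\alpha}\bar k_x(t)\big)\,du-\chi(x).
$$

By (3.6), $n^{2\alpha-1}\operatorname{Var}R$ is at most

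$$
\iiint|\bar k_x(t)\bar k_y(t)|\;\big|\mathbf EU_n(x,t)U_n(y,t)\big|\;dF(x)\,dF(y)\,dF(t).\tag{3.19}
$$

Now $|U_n(x,t)|\le C(1+|Y_n'(x)|^{q-1}+|\bar k_x(t)|^{q-1})$. As $2(q-1)<q$, Theorem 2.1.A shows that $U_n^2(x,t)$ is uniformly integrable for fixed $x,t$. It also bounds the integrand of (3.19) by $C(1+|\bar k_x(t)|^q)(1+|\bar k_y(t)|^q)$, which is integrable by (1.3).

The function $\Phi'$ is continuous off $0$, and $\mathbf P(S=0)=0$. By Theorem 2.1.B, for every $t$ and $F\otimes F$-almost every $(x,y)$, the pair $U_n(x,t),U_n(y,t)$ converges in law to a pair of independent centered variables. So the integrand of (3.19) tends to zero, and dominated convergence proves (3.5).

For $g=1$ the integral in (3.5) equals $n^{-1/2}\sum_j(\varphi(\xi_j)-\mathbf E\varphi(\xi))$, with $\varphi$ bounded. The ordinary CLT and the mean value theorem for $T\mapsto T^{1/q}$ give the convergence in (3.4).

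Let $t_1$ be the right end of the support. Then $0<\varphi(t)\le C(t_1-t)^{1-\alpha}$ for $t<t_1$, so $\varphi(\xi)$ is not constant. Since $\eta_q\ne0$, we have $v^2>0$. ∎

**Remark 3.1.** In [12] the CLT is stated for all continuous $F$ that increase strictly on an interval, by reduction to the uniform law. That reduction is not valid, since $D^\alpha$ does not commute with the quantile transformation. For $F(x)=x^\delta$ on $[0,1]$ we have $\mathbf Ek_x^2(\xi)=Cx^{\delta-2\alpha}$, so by (3.1) the CLT fails when $0<\delta\le2\alpha q/(q+2)$. The covariance (3.2) of [12] should also be replaced by the one in part A.

**Remark 3.2.** For $\alpha\ge1/2$ and $F\in K_b$, no rescaling $c_n\zeta_n$ has a non-zero weak limit in $L_q(dF)$. Indeed, $\|\zeta_n\|_q\to\infty$ in probability, so tightness forces $c_n\to0$. But $\int g\zeta_n\,dF$ is bounded in probability for every bounded $g$, so the limit vanishes. Relations (3.3) and (3.5) take the place of the functional CLT: they describe the fluctuations of the whole random measure $|\zeta_n|^qdF$.

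## 4. Expansion of the risk in the Lebesgue–Riesz norm.

Very little smoothness is needed to make the centering $W_n$ explicit. Let $\gamma$ be Euler's constant, and put

$$
\omega(h)=\int_{\mathbb R}|f(x-h)-f(x)|\,dx,\qquad J(x)=\int_0^1\frac{f(x-h)-f(x)}h\,dh.
$$

**Theorem 4.1.** Let $F\in K_b$.

**A.** If $\alpha=1/2$ and $\int_0^1\omega(h)\,dh/h<\infty$, then $M^{-2}W_n^2=\ln n+\ln\ln n+b+o(1)$, where

$$
b=3-2\gamma-\frac{\Gamma'(1-q/2)}{\Gamma(1-q/2)}+\int_0^1\Big(f\ln\frac f2+J-\theta^2\Big)w\,dx.
$$

**B.** If $\alpha>1/2$ and $\omega(h)=O(h^\beta)$ for some $\beta>\alpha-1/2$, then $W_n=Mn^{\alpha-1/2}+o(1)$.

Densities of bounded variation have $\omega(h)=O(h)$, so Theorems 3.1 and 4.1 give (1.1).

**Proof.** By (3.9),

$$
\mathbf ET_n(1)-M^q=\int_0^\infty\!\!\int_0^1f(x)\operatorname{Re}\big(e^{f(x)\Psi(s)}-z_x^n\big)\,dx\,\Pi(ds).\tag{4.1}
$$

Let $\Delta_n(x,s)=n(z_x-1)-f(x)\Psi(s)$ and $\tilde z=e^{f(x)\Psi(s)/n}$. We have

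$$
|z_x^n-\tilde z^n|\le|z_x-\tilde z|\min\big(n,(1-|\tilde z|)^{-1}\big).
$$

Both $|\Psi(s)|$ and $-\operatorname{Re}\Psi(s)$ are positive multiples of $s^{1/\alpha}$. Hence for $s\le n^\alpha$

$$
f(x)\big|z_x^n-e^{f(x)\Psi(s)}\big|\le C\min(1,s^{-1/\alpha})\big(|\Delta_n(x,s)|+s^{2/\alpha}/n\big).\tag{4.2}
$$

**A.** The range $s>\ell^2$ contributes $o(1/\ell)$ to (4.1), so let $s\le\ell^2$. Integrate by parts twice, and use $\int_\tau^\infty u^{-1}e^{iu}du=-\gamma-\ln\tau+i\pi/2+O(\tau)$. This gives

$$
\int_0^1\psi(\tau h^{-1/2})\,dh=2\tau^2\int_\tau^\infty\frac{\psi(u)}{u^3}\,du=-\frac{\tau^2}2\big(\ln\tau^{-2}+3-2\gamma+i\pi+O(\tau)\big).
$$

Here $\ln\tau^{-2}=\ell-\ln s^2+o(1)$. Further, $\tau^{-2}\psi(\tau h^{-1/2})$ tends to $-1/(2h)$ and has modulus at most $1/(2h)$. The function $J^*(x)=\int_0^1|f(x-h)-f(x)|\,dh/h$ is integrable by assumption. So (2.5) gives, for almost every $x$,

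$$
\ell\Delta_n\to-\frac{s^2}2\Big[f\,(3-2\gamma+i\pi-\ln s^2)+J-\theta^2\Big],\qquad\ell|\Delta_n|\le Cs^2(1+|\ln s|+J^*).
$$

For fixed $s$ we have $z_x^n=\exp(-s^2f(x)/2+\Delta_n+O(1/n))$. By (4.2), the integrand of (4.1) multiplied by $\ell$ has the integrable majorant $C\min(s^2,1)(1+|\ln s|+J^*)$. Thus

$$
\ell\big(\mathbf ET_n(1)-M^q\big)\to\iint\frac{s^2}2e^{-s^2f/2}\Big[f\,(3-2\gamma-\ln s^2)+J-\theta^2\Big]\Pi(ds)\,dF.
$$

Under the normalized measure in (3.10), the variable $s^2u/2$ has the Gamma law with parameter $1-q/2$. Its logarithm has mean $(\Gamma'/\Gamma)(1-q/2)$. The limit is therefore $\frac q2M^qb$. Raising $\mathbf ET_n(1)$ to the power $2/q$ proves A.

**B.** Decrease $\beta$ so that $\alpha-1/2<\beta<2\alpha-1$. Then $\omega(h)\le Ch^\beta$ for all $h>0$. The range $s>n^\alpha$ in (4.1) and the term $s^{2/\alpha}/n$ in (4.2) each contribute $O(n^{-\alpha q})$. By (2.7),

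$$
\int_0^1|\Delta_n|\,dx\le Cs^2n^{1-2\alpha}+\int_0^\infty|\psi(su^{-\alpha})|\,\omega(u/n)\,du\le Cn^{-\beta}\big(s^2+s^{(1+\beta)/\alpha}\big).
$$

Both exponents of $s$ lie in $(q,\,q+1/\alpha)$, so the integral against $\min(1,s^{-1/\alpha})\Pi(ds)$ converges. Hence $\mathbf ET_n(1)=M^q+O(n^{-\beta})$, and $W_n=n^{\alpha-1/2}(M+O(n^{-\beta}))$. ∎

**Remark 4.1. Example.** Let $F$ be uniform and $q=1$. For $\alpha=1/2$ we have $J(x)=\ln x$ and $\theta^2(x)=4x$, so

$$
\frac\pi2\|\zeta_n\|_1^2-\ln n-\ln\ln n\Rightarrow\ln2-\gamma+\sum_j\lambda_j(N_j^2-1).
$$

For $\alpha>1/2$,

$$
\|\zeta_n\|_1-\frac{2\kappa^\alpha}{\Gamma(\alpha)}\,n^{\alpha-1/2}\Rightarrow N\Big(0,\ \frac{(2\alpha-1)^2}{(3-2\alpha)(2-\alpha)^2}\Big).
$$

The variance vanishes as $\alpha\downarrow1/2$. This agrees with Theorem 3.1: the fluctuations of $\|\zeta_n\|_q$ have order $1$ for every $\alpha\ne1/2$, but only $(\ln n)^{-1/2}$ at $\alpha=1/2$.

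## 5. Optimality of the estimate.

Remark 2.2 of [12] leaves the optimality of $\theta_n$ undecided. We examine it for the $L_q$ risk when $\alpha\ge1/2$.

For $0<\varepsilon<1$ let $K_\varepsilon$ consist of the $F\in K_b$ with $|f-1|\le\varepsilon$ on $[0,1]$. Put

$$
\mathcal R_n=\inf_{\tilde\theta}\sup_{F\in K_\varepsilon}\sqrt n\,\big(\mathbf E\|\tilde\theta-\theta\|_q^q\big)^{1/q},\qquad\overline W_n=\sup_{F\in K_\varepsilon}W_n,
$$

where the infimum is over all jointly measurable estimates.

**Theorem 5.1.** If $\alpha>1/2$, then $\mathcal R_n\asymp\overline W_n\asymp n^{\alpha-1/2}$. If $\alpha=1/2$, then

$$
m_q^{1/q}\le\liminf\frac{\mathcal R_n}{\sqrt{\ln n}}\le\limsup\frac{\overline W_n}{\sqrt{\ln n}}\le m_q^{1/q}\sqrt{1+\varepsilon}.
$$

Thus at $\alpha=1/2$ the estimate is locally asymptotically minimax at the uniform law, including the constant.

**Proof.** For $\alpha>1/2$ the upper bound is Theorem 2.1.A. For $\alpha=1/2$, formula (2.6) gives $z_x^n-e^{-s^2\sigma^2/2}\to0$ uniformly in $x$ and $F\in K_\varepsilon$, where

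$$
\sigma^2=\ell^{-1}\int_{1/n}^1\frac{F(x)-F(x-h)}{h^2}\,dh\le1+\varepsilon.
$$

Uniform integrability then gives the upper bound.

The lower bound follows the Hájek–Le Cam method. Let $\nu=\nu_n\to\infty$ be powers of $2$ with $\nu=o(n)$, and put $R=(n/\nu)^{1/4}$. Let $h_1,\dots,h_{\nu-1}$ be the non-constant orthonormal Haar functions that are constant on the dyadic cells of length $1/\nu$. They satisfy $\sum|h_j|\le3\sqrt\nu$. Put

$$
f_{\mathbf y}=1+n^{-1/2}\sum_jy_jh_j.
$$

If $\max|y_j|\le2R$, then $|f_{\mathbf y}-1|\le6/R\to0$. Give the $y_j$ independent priors with density $R^{-1}\cos^2(\pi u/(2R))$ on $[-R,R]$.

Fix $x\in(0,1)$. Write the vector $(\int k_xh_j\,dt)_j$ as $\sigma_n\mathbf v$, with $\mathbf v$ of unit length. Then $\theta_{\mathbf y+t\mathbf v}(x)=\theta_{\mathbf y}(x)+t\sigma_n/\sqrt n$. Parseval's identity for the cell averages of $k_x$ gives

$$
\sigma_n^2\ge\int_{2/\nu}^xh^{-2\alpha}dh-C.\tag{5.1}
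$$

Let $\delta>0$. Choose a loss $L(u)=\min(|u|^q,L_0)$ and a finitely supported prior $\varpi$ whose Bayes risk, for estimating $t$ from one $N(t,1)$ observation, exceeds $\mathbf E|N_1|^q-\delta$. To do so, take $L_0$ large and discretize a wide normal prior. This is legitimate because the risk functions are uniformly bounded and equi-Lipschitz.

Put $r(\mathbf y)=\mathbf E_{\mathbf y}L\big(\sqrt n(\tilde\theta(x)-\theta_{\mathbf y}(x))/\sigma_n\big)$. The squared Hellinger distance is subadditive over products, so a shift by $t\mathbf v$ changes the prior of $\mathbf y$ by at most $C|t|/R$ in total variation. Up to $o(1)$, the prior mean of $r(\mathbf y)$ therefore equals that of

$$
\sum_t\varpi(t)\,r(\mathbf y+t\mathbf v)\ \ge\ \mathbf E_{\mathbf y}\inf_u\sum_t\varpi(t)L(u-t)Z_n(t).\tag{5.2}
$$

Here $Z_n(t)=\prod_j\big(1+tn^{-1/2}\phi(\xi_j)/f_{\mathbf y}(\xi_j)\big)$ is the likelihood ratio, and $\phi=\sum v_jh_j$.

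We have $\int\phi=0$, $\int\phi^2=1$ and $\sup|\phi|=o(\sqrt n)$. Along any sequence of points $\mathbf y$ in the support of the prior, Taylor's formula and Lindeberg's theorem give $Z_n(t)\Rightarrow e^{tN_1-t^2/2}$, jointly in $t$. The infimum in (5.2) is a continuous non-negative function of $(Z_n(t))_t$. So the lower limit of the right side is at least the Gaussian Bayes risk, uniformly in $\mathbf y$.

Letting $\delta\to0$, with $\mathbf E$ now including the prior, we get

$$
\liminf\ \sigma_n^{-q}\,n^{q/2}\,\mathbf E|\tilde\theta(x)-\theta_{\mathbf y}(x)|^q\ge\mathbf E|N_1|^q.
$$

Integrate over $x$, using (5.1), Fatou's lemma and the uniform convergence $f_{\mathbf y}\to1$. For $\alpha=1/2$ the choice $\nu\asymp n/\ln n$ gives the claim.

For $\alpha>1/2$ we obtain $\liminf\mathcal R_n/\nu^{\alpha-1/2}>0$ for every admissible sequence $\nu$. If $\mathcal R_n/n^{\alpha-1/2}$ tended to zero along a subsequence, then letting $\nu/n\to0$ slowly enough would contradict this. ∎

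## 6. Concluding remarks.

**A. Testing of hypotheses.** Under a simple hypothesis $F=F_0\in K_b$, all constants in Theorem 3.1 are known. So $\|\zeta_n\|_q$ gives a goodness-of-fit test of asymptotically exact level for every order $0<\alpha<1$. Confidence regions of exact level for $\alpha\ge1/2$ would require an estimate of $W_n$, which we have not constructed.

**B. Unbounded densities.** For $\alpha<1/2$ the criterion (3.1) is necessary and sufficient. For $\alpha\ge1/2$ we have assumed a bounded density with bounded support. The limit laws for unbounded densities and for singular distributions are not treated here.
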